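\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{obs}{Observation}

\newcommand\xc{{\cal X}}
\newcommand\yc{{\cal Y}}
\newcommand\cc{{\cal C}}
\newcommand\Ex{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\EPV{E_{\text{PV}}^{(\theta)}}
\newcommand\Esp{E_{\text{sp}}}

\begin{document}

\title{The Generalized Poor-Verd\'{u} Bound with Tilting Below One:
A Sharp Threshold for Positive Channels and Exact Formulas for Binary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Poor-Verd\'{u} upper bound on the channel reliability function is known for tilting parameters $\theta\ge1$. We determine how far this range extends. For every discrete memoryless channel with positive transition probabilities, and every rate strictly between the critical rate and capacity, the bound is true if and only if $\theta\ge1/(1+\rho)$, where $-\rho$ is the left derivative of the sphere-packing exponent.

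For $\theta<1$, the same expression remains a converse for the decoder that samples from the tilted posterior. For binary-input discrete memoryless channels, we find the capacity of this decoder, optimized over all codes, in single-letter form and with a strong converse. We also evaluate the bound exactly for these channels above an explicit rate. The capacity is further obtained for the Gaussian channel with equal-energy codewords. An example shows that the single-letter capacity formula can fail with three inputs.
\end{abstract}

\begin{IEEEkeywords}
Poor-Verd\'{u} bound, tilted posterior, likelihood decoder, mismatched decoding, strong converse, channel reliability function.
\end{IEEEkeywords}

\section{Introduction}

In \cite{CA11}, Chen and Alajaji extend the error bound of Poor and Verd\'{u} \cite{PV95} by raising the posterior distribution to a power $\theta$. For a channel $W$ and an input law $\mu$ on $\xc^n$, their bound involves the tilted information density
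\begin{equation}\label{j}
j_\mu(x^n;y^n)\triangleq\log\frac{W^n(y^n|x^n)^\theta}{\sum_{\hat x^n}\mu(\hat x^n)W^n(y^n|\hat x^n)^\theta}.
\end{equation}
They prove \cite[Theorem~3]{CA11} that the reliability function satisfies
\begin{equation}\label{bound}
E^\ast(R)\le\EPV(R)\triangleq\sup_{\{\cc_n\}}\liminf_{n\to\infty}-\frac1n\log\Pr\left[j_{\mu_n}(X^n;Y^n)\le nR\right]
\end{equation}
for every $\theta\ge1$. The supremum is over sequences of codebooks $\cc_n\subseteq\xc^n$ with $\liminf_n\frac1n\log|\cc_n|>R$, and $X^n$ has the uniform law $\mu_n$ on $\cc_n$. The evaluation of this supremum is left open there. The case $\theta=1$ is loose for the erasure channel at low rates \cite{ACR02}. Later work treats the limit $\theta\to\infty$, which is exponentially tight for the binary symmetric channel (BSC) \cite{CCAH20,CCAH22}.

We study the other direction, $0<\theta<1$, and ask when \eqref{bound} remains true and what its right-hand side equals. Both questions concern the \emph{$\theta$-decoder}, which outputs codeword $x^n$ with probability proportional to $W^n(y^n|x^n)^\theta$. For $\theta=1$ this is the likelihood decoder of \cite{YAG13}, whose error probability is at most twice the optimal one \cite{LCV17}.

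For smaller $\theta$, random coding rates and exponents follow from the work of Scarlett, Martinez and Guill\'{e}n i F\`{a}bregas \cite{SMG15} and of Merhav \cite{Mer17}; see also \cite{Mer09,MCY26}. Molina and Guill\'{e}n i F\`{a}bregas \cite{MG26} characterize the capacity under stochastic decoding by a multi-letter formula. We know of no earlier converse showing that the single-letter rates of the $\theta$-decoder are optimal over all codes when they lie below Shannon capacity. Converses for maximum-metric decoding, such as \cite{KG21,SB22}, cannot show this, because maximizing $W^\theta$ is maximum likelihood decoding. Optimality is also not automatic for binary inputs: the corresponding claim for maximum-metric decoding \cite{Bal95} was refuted in \cite{SSMG15} (see also \cite{Sca26}).

We obtain the following results for discrete memoryless channels (DMCs).
\begin{itemize}
\item For binary inputs, we prove a moment inequality for $j_\mu$ that holds for every constant-composition code (Theorem~\ref{moment}). It gives the capacity of the $\theta$-decoder, with an exponential strong converse (Theorem~\ref{capacity}). The formula can fail for three inputs (Proposition~\ref{ternary}).
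\item For binary inputs, we evaluate $\EPV(R)$ in single-letter form above an explicit rate. For $1/2\le\theta<1$, the value is also the optimal error exponent of the $\theta$-decoder at these rates (Theorem~\ref{exponent}).
\item For positive transition probabilities, arbitrary finite alphabets and rates between the critical rate and capacity, we find exactly the set of $\theta>0$ for which \eqref{bound} holds (Theorem~\ref{threshold}).
\end{itemize}
The achievability halves of Theorems~\ref{capacity}--\ref{threshold} are standard random coding arguments \cite{Gal68,SMG15,Mer17}. The converses are the contribution. For binary inputs they rest on one fact: the tilted posterior, with a suitably chosen prior, is an average of true posteriors given quantized outputs.

Section~\ref{sec-cap} proves the moment inequality and the capacity formula. Section~\ref{sec-ex} gives examples, including the Gaussian channel. Section~\ref{sec-rel} treats error exponents, and Section~\ref{sec-con} concludes. Logarithms are natural.

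\section{A converse for the tilted posterior}\label{sec-cap}

Alphabets are finite except in Section~\ref{sec-gauss}, and every output is reachable from some input. The Shannon capacity of $W$ is $C$. We write $\Pb_{\mu,U}$ and $\Ex_{\mu,U}$ when $X^n\sim\mu$ is sent over a memoryless channel $U$, and $\mu U^n$ for the output law. The function $j_\mu$ is always computed from $W$, as in \eqref{j}. A law $\mu$ has \emph{constant composition} if it is supported on one type class.

A code is a set $\cc_n$ of $M$ words. If $\mu$ is uniform on it, the error probability of the $\theta$-decoder is
\begin{equation}\label{pe}
P_{e,\theta}(\cc_n)=1-\Ex_{\mu,W}\left[e^{j_\mu}/M\right],\qquad\text{where }e^{j_\mu}/M\le1.
\end{equation}
Let $C_\theta$ be the supremum of the rates at which $P_{e,\theta}(\cc_n)\to0$ is possible. For a positive distribution $\pi$ on $\xc$, put
$$q_\pi(x|y)\triangleq\frac{\pi(x)W(y|x)^\theta}{\sum_{x'}\pi(x')W(y|x')^\theta},$$
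and define
\begin{align}
I_\theta&\triangleq\sup_{P,\pi}\Big\{H(P)+\sum_{x,y}P(x)W(y|x)\log q_\pi(x|y)\Big\}\label{I1}\\
&=\sup_\pi\ \log\sum_x\exp\Big\{\sum_yW(y|x)\log q_\pi(x|y)\Big\}.\label{I2}
\end{align}
Terms with $W(y|x)=0$ are omitted throughout. For fixed $\pi$, the best $P$ in \eqref{I1} is proportional to the exponentials in \eqref{I2}. We first recall the direct part.

\begin{lemma}[cf.\ \cite{YAG13,SMG15}]\label{direct}
Let $\theta>0$. If $\varepsilon\triangleq\Ex_{\mu,W}\min\{1,Me^{-j_\mu}\}<1/4$, there is a code with at least $M/2$ words and $P_{e,\theta}\le2\varepsilon$. If $\mu$ is uniform on a type class $T$, then for $x^n\in T$,
\begin{equation}\label{typelower}
j_\mu(x^n;y^n)\ge\log|T|+\sum_{i=1}^n\log q_\pi(x_i|y_i).
\end{equation}
Consequently, $C_\theta\ge I_\theta$ for every DMC.
\end{lemma}

\begin{IEEEproof}
Draw $M$ words independently from $\mu$. Let $L_m$ be the likelihood of the $m$th competing word divided by that of the transmitted word. The decoder errs with probability at most $\min\{1,\sum_mL_m^\theta\}$. Given $(X^n,Y^n)$, the sum has mean $(M-1)e^{-j_\mu}$. By concavity, some draw has average error at most $\varepsilon$.

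Keep the messages whose error is at most $2\varepsilon$. They are at least half of all messages, and their words are distinct, since a repeated word has error at least $1/2$. Deleting competitors does not increase their errors.

For \eqref{typelower}, multiply the numerator and denominator of \eqref{j} by the common value of $\pi^n$ on $T$, and extend the sum to $\xc^n$. The last claim follows from the law of large numbers, with types converging to $P$.
\end{IEEEproof}

The next theorem is a counterpart to \eqref{typelower} for arbitrary codes. It allows the output to be generated by a tilted channel, as needed in Section~\ref{sec-rel}.

\begin{theorem}\label{moment}
Let $\xc=\{0,1\}$ and $0<\theta\le s$. Let $U$ be a channel of the form
\begin{equation}\label{form}
U(y|x)=a(x)b(y)W(y|x)^s,\qquad a,b>0.
\end{equation}
Let $P$ and $\pi$ be positive distributions on $\xc$, put $Q=PU$, and assume
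\begin{equation}\label{balance}
\sum_yQ(y)q_\pi(1|y)=P(1).
\end{equation}
Then for every $n$ and every constant-composition law $\mu$, of any type,
\begin{equation}\label{key}
\Ex_{\mu,U}\exp\bigg\{j_\mu(X^n;Y^n)-\sum_{i=1}^n\log\frac{q_\pi(X_i|Y_i)}{P(X_i)}\bigg\}\le1.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By \eqref{balance}, $V(y|x)\triangleq Q(y)q_\pi(x|y)/P(x)$ is a channel. It equals $W(y|x)^\theta$ times a function of $x$ and a function of $y$. Since $\mu$ has constant composition, these factors cancel in \eqref{j}, and
$$j_\mu(x^n;y^n)=\log\frac{V^n(y^n|x^n)}{\mu V^n(y^n)}.$$
Thus \eqref{key} is the statement
\begin{equation}\label{key2}
\Ex_{\mu,U}\left[\frac{Q^n(Y^n)}{\mu V^n(Y^n)}\right]\le1.
\end{equation}

Order the outputs so that $\ell(y)=\log[W(y|1)/W(y|0)]\in[-\infty,\infty]$ is non-increasing. With $\sigma(t)=1/(1+e^{-t})$, there are real constants $c,c'$ such that
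$$u(y)\triangleq\frac{P(1)U(y|1)}{Q(y)}=\sigma(s\ell(y)+c'),\qquad v(y)\triangleq q_\pi(1|y)=\sigma(\theta\ell(y)+c).$$
Both sequences are non-increasing and have $Q$-mean $P(1)$. Their difference $u-v$ vanishes where $\ell$ is infinite, and elsewhere has the sign of $(s-\theta)\ell+c'-c$. It is therefore nonnegative on an initial segment and nonpositive afterwards. Hence
$$\sum_{y\le k}Q(y)v(y)\le\sum_{y\le k}Q(y)u(y)\quad\text{for all }k.$$

By Lemma~\ref{ironing} in Appendix~A, there is a random partition $\Pi$ of $\yc$ such that $v(y)$ is the expected $Q$-average of $u$ over the cell $[y]$ containing $y$. That average equals $P(1)U([y]|1)/Q([y])$. Applying the same identity to $1-u$ and $1-v$ gives, for both inputs,
$$\frac{V(y|x)}{Q(y)}=\Ex_\Pi\left[\frac{U([y]|x)}{Q([y])}\right].$$

Use independent partitions in the $n$ coordinates. They divide $\yc^n$ into boxes; let $[y^n]$ be the box containing $y^n$. Multiplying over coordinates and averaging over $\mu$ yields
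$$\frac{\mu V^n(y^n)}{Q^n(y^n)}=\Ex_{\Pi^n}\left[\frac{\mu U^n([y^n])}{Q^n([y^n])}\right].$$
If $\mu U^n(y^n)>0$, the ratio on the right is positive for every partition. By convexity of $1/t$, the left-hand side of \eqref{key2} is at most
$$\Ex_{\Pi^n}\sum_{B:\,\mu U^n(B)>0}\mu U^n(B)\,\frac{Q^n(B)}{\mu U^n(B)}\le1,$$
where $B$ runs over the boxes.
\end{IEEEproof}

Call a binary-input DMC \emph{nontrivial} if $C>0$ and some output is \emph{common}, that is, reachable from both inputs. The other binary-input channels are useless or noiseless, and for them $C_\theta=I_\theta=C$.

\begin{theorem}\label{capacity}
For a nontrivial binary-input DMC and $0<\theta<1$,
$$C_\theta=I_\theta=\max_\pi\ \log\sum_{x\in\{0,1\}}\exp\Big\{\sum_yW(y|x)\log q_\pi(x|y)\Big\}.$$
At each rate above $I_\theta$, the probability of correct $\theta$-decoding vanishes exponentially in $n$, uniformly over codes. Moreover, $C_\theta=C$ if and only if $W(y|1)/W(y|0)$ is constant on the common outputs.
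\end{theorem}

\begin{IEEEproof}
Write $\pi(1)/\pi(0)=e^c$, and let $\Psi(c)$ be the function maximized in \eqref{I2}. Because there is a common output, $\Psi(c)\to0$ as $c\to\pm\infty$. Taking $P=\pi$ in \eqref{I1} and using the concavity of $t^\theta$ gives $\Psi(c)\ge\theta I(\pi,W)>0$. So $\Psi$ attains its maximum. Fix a maximizing $\pi$ and the corresponding optimal $P$. Then
\begin{equation}\label{equalizer}
\sum_yW(y|x)\log\frac{q_\pi(x|y)}{P(x)}=I_\theta\quad\text{for }x=0,1.
\end{equation}
We have
\begin{equation}\label{deriv}
\partial_c\log q_\pi(1|y)=q_\pi(0|y),\qquad\partial_c\log q_\pi(0|y)=-q_\pi(1|y),
\end{equation}
so $\Psi'(c)=0$ is exactly \eqref{balance} with $U=W$.

Apply Theorem~\ref{moment} with $s=1$, followed by Markov's inequality. Given $X^n$, the summands in \eqref{key} are independent and bounded, and they have mean $I_\theta$ by \eqref{equalizer}. Hoeffding's inequality gives a constant $\kappa>0$ such that, for all $\eta>0$ and all constant-composition $\mu$,
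$$\Pb_{\mu,W}[j_\mu>n(I_\theta+2\eta)]\le e^{-n\eta}+e^{-n\kappa\eta^2}.$$

Split a code of size $M$ into at most $n+1$ constant-composition subcodes, of sizes $M_T$. Restricting the decoder to the subcode of the transmitted word can only increase its success probability. By \eqref{pe},
\begin{align*}
1-P_{e,\theta}&\le\sum_T\frac{M_T}{M}\left(e^{-n\eta}+e^{-n\kappa\eta^2}+\frac{e^{n(I_\theta+2\eta)}}{M_T}\right)\\
&\le e^{-n\eta}+e^{-n\kappa\eta^2}+\frac{(n+1)e^{n(I_\theta+2\eta)}}{M}.
\end{align*}
This proves the strong converse, and Lemma~\ref{direct} gives $C_\theta=I_\theta$.

Finally, the expression in \eqref{I1} is at most $I(P,W)$, with equality exactly when $q_\pi$ is the posterior under $P$. For positive $P$, such a $\pi$ exists exactly when $(1-\theta)\ell(y)$ is constant on the common outputs. This proves the last claim.
\end{IEEEproof}

\section{Examples for the capacity of the tilted decoder}\label{sec-ex}

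\subsection{Binary Symmetric Channel}

Let the crossover probability be $p\in(0,1/2)$, and put $p_\theta=p^\theta/(p^\theta+(1-p)^\theta)$. The converse above uses only \eqref{balance} and \eqref{equalizer}. Both hold for uniform $P$ and $\pi$, with $I_\theta$ replaced by the achievable rate of that pair. Thus
$$C_\theta=\log2+(1-p)\log(1-p_\theta)+p\log p_\theta=C-d(p\|p_\theta),$$
where $d$ is the binary divergence. For $p=0.1$ and $\theta=1/2$, this gives $C_\theta\approx0.296$ nats, against $C\approx0.368$.

\subsection{Binary Erasure Channel and Z-Channel}

Each of these channels has a single common output. Hence $C_\theta=C$ for all $0<\theta<1$.

\subsection{Equal-Energy Codewords in Gaussian Noise}\label{sec-gauss}

Here the Ornstein-Uhlenbeck semigroup takes the place of the random partition.

\begin{prop}
Let $Y^n=X^n+Z^n$ with independent standard normal noise samples, and require $\|x^n\|^2=nS$ for all codewords, where $S>0$. For $0<\theta<1$, let $c\in(0,1)$ solve $c=\theta[1+S(1-c^2)]$. Then
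\begin{equation}\label{gauss}
C_\theta=\frac12\log\frac{\theta(1+S)}{c}+\theta S(1-c),
\end{equation}
and the strong converse holds.
\end{prop}

\begin{IEEEproof}
Put $Q={\cal N}(0,1+S)$ and $V(\cdot|x)={\cal N}(cx,c/\theta)$. As functions of $x^n$ on the sphere, both $V^n$ and $(W^n)^\theta$ are proportional to $e^{\theta\langle x^n,y^n\rangle}$. So for any $\mu$ on the sphere,
$$j_\mu=\log\frac{V^n(Y^n|X^n)}{Q^n(Y^n)}-\log\frac{\mu V^n(Y^n)}{Q^n(Y^n)}.$$
Under $W$, the first term has variance $O(n)$ and mean $n$ times the right-hand side of \eqref{gauss}.

Define $(T_cf)(y^n)=\Ex f(cy^n+\sqrt{1-c^2}\,\tilde Y^n)$ with $\tilde Y^n\sim Q^n$. These Markov operators are self-adjoint with respect to $Q^n$, and $T_c=T_{\sqrt c}T_{\sqrt c}$. Let $f=\mu W^n/Q^n$ and $h=T_{\sqrt c}f$. The equation for $c$ gives $\mu V^n/Q^n=T_cf$. By Jensen's inequality,
$$\int\frac{f}{T_cf}\,dQ^n\le\int f\,T_{\sqrt c}(1/h)\,dQ^n=\int\frac hh\,dQ^n=1.$$
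This is \eqref{key2} with $U=W$. The strong converse follows from \eqref{pe} and the inequalities of Markov and Chebyshev.

For the direct part, let $\mu$ be uniform on the sphere. The law $Q^n$ is the output of $V^n$ for i.i.d.\ ${\cal N}(0,S)$ inputs. Such inputs have energy in $[nS,nS+1]$ with probability of order $n^{-1/2}$. On this shell the factor $e^{-\theta c\|x^n\|^2/2}$ in $V^n$ varies by a bounded ratio, and the spherical average of $e^{\theta\langle x^n,y^n\rangle}$ is non-decreasing in the radius. Hence $\mu V^n/Q^n=O(\sqrt n)$ uniformly, and the random coding argument of Lemma~\ref{direct} achieves \eqref{gauss}.
\end{IEEEproof}

\subsection{Ternary Additive Noise}

Let $W(y|x)=w(y-x)$ on $\mathbb{Z}_3$, where $w$ takes three distinct positive values. Put $\tilde w=w^\theta/\sum_zw(z)^\theta$, and let $\nu$ be the uniform distribution.

\begin{prop}\label{ternary}
Let $0<\theta<1$ and assume
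\begin{equation}\label{tercond}
\|w-\tilde w\|_\infty\le\min_z\tilde w(z),\qquad\|w-\tilde w\|_2^2\le\|w-\nu\|_2^2\,\min_z\tilde w(z).
\end{equation}
Then $C_\theta>I_\theta$.
\end{prop}

For each $w$, condition \eqref{tercond} holds when $\theta$ is close enough to one. It also holds for $\theta=1/2$ and $w=(25,16,9)/50$. In that case $\tilde w=(5,4,3)/12$, and the two squared norms are $1082/300^2$ and $4632/300^2$.

\begin{IEEEproof}
Let $\tilde W(y|x)=\tilde w(y-x)$ and $A=\log3+\sum_zw(z)\log\tilde w(z)$. We first show that $I_\theta\le A$.

Given $P$, put $\Delta=PW-P\tilde W$ and $V(y|x)=\tilde W(y|x)+\Delta(y)$. By \eqref{tercond}, $V$ is a channel, and $PV=PW$. The function $\log q_\pi-\log\tilde W$ is a function of $x$ plus a function of $y$, so it has the same mean under $V$ and $W$. Since $H(P)+\Ex_{P,V}\log q_\pi\le I(P,V)$, we obtain
\begin{align*}
H(P)+\Ex_{P,W}\log q_\pi&\le I(P,V)+\Ex_{P,W}\log\tilde W-\Ex_{P,V}\log\tilde W\\
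&=A+D(V\|\tilde W|P)-D(PW\|\nu).
\end{align*}
Real zero-sum vectors on $\mathbb{Z}_3$ satisfy $\|f*g\|_2^2=\frac32\|f\|_2^2\|g\|_2^2$ and $\|f\|_1^2\ge2\|f\|_2^2$. Also $\Delta=(P-\nu)*(w-\tilde w)$ and $PW-\nu=(P-\nu)*(w-\nu)$. The $\chi^2$ bound on divergence, \eqref{tercond} and Pinsker's inequality give
$$D(V\|\tilde W|P)\le\frac{\|\Delta\|_2^2}{\min_z\tilde w(z)}\le\|PW-\nu\|_2^2\le D(PW\|\nu).$$
Hence $I_\theta\le A$.

We now exceed $A$. Let $\omega=e^{2\pi\mathrm{i}/3}$, $\alpha=\sum_zw(z)\omega^{-z}$ and $\beta=\sum_z\tilde w(z)\omega^{-z}$. If $\alpha\bar\beta$ were real, $\tilde w-\nu$ would be a real multiple of $w-\nu$. Three points on the strictly concave graph of $t^\theta$ would then be collinear. So $\alpha\bar\beta$ is not real, and $\operatorname{Re}[(\alpha\bar\beta)^k]\le0$ for some $k\ge1$.

Let $\chi(x^k)=\omega^{x_1+\cdots+x_k}$ and $\mu=3^{-k}(1+\varepsilon\operatorname{Re}\chi)$. Relative to $\nu^k$, the laws $\mu W^k$ and $\mu\tilde W^k$ have densities $f=1+\varepsilon\operatorname{Re}(\alpha^k\chi)$ and $g=1+\varepsilon\operatorname{Re}(\beta^k\chi)$. Therefore
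$$\Ex_{\mu,W}[j_\mu]=kA-\Ex_{\nu^k}[f\log g]=kA+\varepsilon^2\left(\frac{|\beta|^{2k}}4-\frac{\operatorname{Re}[(\alpha\bar\beta)^k]}2\right)+O(\varepsilon^3).$$
This exceeds $kA$ for small $\varepsilon>0$. Apply Lemma~\ref{direct} to independent blocks with law $\mu$, padded with fewer than $k$ fixed symbols. The law of large numbers gives $C_\theta>A$.
\end{IEEEproof}

\section{Channel reliability function}\label{sec-rel}

\subsection{Preliminaries}

Fix $0<R<\log|\xc|$. As in \cite{PV95,CA11}, $E^\ast(R)$ is the supremum of $\liminf_n-\frac1n\log P_e(\cc_n)$ over the code sequences allowed in \eqref{bound}, where $P_e$ refers to optimal decoding. Define $E_\theta^\ast(R)$ in the same way from $P_{e,\theta}$.

We use the following classical facts \cite{Gal68,CK11}. For $\rho\ge0$, Gallager's function satisfies
\begin{align}
E_0(\rho)&\triangleq\max_P\ -\log\sum_y\Big(\sum_xP(x)W(y|x)^{1/(1+\rho)}\Big)^{1+\rho}\nonumber\\
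&=\max_P\min_U\left[D(U\|W|P)+\rho I(P,U)\right].\label{E0}
\end{align}
The sphere-packing exponent is $\Esp(R)=\sup_{\rho\ge0}[E_0(\rho)-\rho R]$. It equals $E^\ast(R)$ when the supremum is attained in $[0,1]$. We also put
$$\Lambda(\rho,P,\pi)\triangleq\rho H(P)-\sum_xP(x)\log\sum_yW(y|x)q_\pi(x|y)^{-\rho}.$$

\begin{lemma}\label{lower}
For every DMC and every $\theta>0$:
\begin{enumerate}
\item $E_\theta^\ast(R)\le\EPV(R)$.
\item $\Lambda(\rho,P,\pi)-\rho R$ is at most $\EPV(R)$ for $\rho\ge0$, and at most $E^\ast_\theta(R)$ for $0\le\rho\le1$.
\item $E_0(\rho)-\rho R\le E_\theta^\ast(R)$ if $0\le\rho\le1$ and $\theta\ge1/(1+\rho)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By \eqref{pe}, $P_{e,\theta}\ge\frac12\Pb_{\mu,W}[j_\mu\le\log(M/2)]$. Since $\log(M/2)\ge nR$ for large $n$, the first claim follows.

In the other claims we may assume that the asserted lower bound is positive. For the second, this forces $H(P)>R$, so type classes with types converging to $P$ are allowed in \eqref{bound}. For the uniform law on such a class, \eqref{typelower} gives
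$$\Ex_{\mu,W}\left[e^{-\rho j_\mu}\right]\le e^{-n\Lambda(\rho,P,\pi)+o(n)}.$$
Markov's inequality gives the bound on $\EPV(R)$. For $\rho\le1$, use Lemma~\ref{direct} with $\min\{1,t\}\le t^\rho$, at rates decreasing to $R$.

For the third claim, let $s=1/(1+\rho)\le\theta$. In the notation of Lemma~\ref{direct},
$$\min\Big\{1,\sum_mL_m^\theta\Big\}\le\min\Big\{1,\sum_mL_m^s\Big\}\le\Big(\sum_mL_m^s\Big)^\rho.$$
For the best i.i.d.\ ensemble, Jensen's inequality bounds the mean of the last term by $M^\rho e^{-nE_0(\rho)}$. Expurgate as before.
\end{IEEEproof}

The next lemma reduces the supremum in \eqref{bound} to one limiting type. We write $U\ll W$ if $U(y|x)=0$ whenever $W(y|x)=0$.

\begin{lemma}\label{reduce}
For every DMC and every $\theta>0$, there are constant-composition laws $\mu_n$, defined along an infinite set of blocklengths and having types $P_n\to P$, with the following property. If $U\ll W$ and
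\begin{equation}\label{hyp}
\limsup_n\Pb_{\mu_n,U}[j_{\mu_n}\le nR']>0\quad\text{for some }R'<R,
\end{equation}
then $\EPV(R)\le D(U\|W|P)$. Condition \eqref{hyp} holds whenever $I(P,U)<R$.
\end{lemma}

\begin{IEEEproof}
By diagonal selection in \eqref{bound}, there are laws $\nu_n$, along an infinite set of blocklengths, with
$$\liminf_n-\frac1n\log\Pb_{\nu_n,W}[j_{\nu_n}\le nR]\ge\EPV(R).$$
Let $\mu_n$ be $\nu_n$ conditioned on its most probable type class, and pass to a subsequence on which the types converge. That class has mass at least $(n+1)^{-|\xc|}$, and on it $j_{\nu_n}\le j_{\mu_n}+|\xc|\log(n+1)$. Thus, for large $n$,
$$\Pb_{\nu_n,W}[j_{\nu_n}\le nR]\ge(n+1)^{-|\xc|}\,\Pb_{\mu_n,W}[j_{\mu_n}\le nR'].$$
Under $\Pb_{\mu_n,U}$, the quantity $\frac1n\log(U^n/W^n)$ converges in probability to $D(U\|W|P)$. So for each $\eta>0$,
$$\Pb_{\mu_n,W}[j_{\mu_n}\le nR']\ge e^{-n[D(U\|W|P)+\eta]}\left(\Pb_{\mu_n,U}[j_{\mu_n}\le nR']-o(1)\right).$$
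This proves the first assertion.

For the second, put $Q_n=P_nU$. Since $\sum_{x^n}\mu_n(x^n)e^{j_{\mu_n}}=1$ for every reachable output,
$$\Ex_{\mu_n,U}\left[e^{j_{\mu_n}}\,\frac{Q_n^n(Y^n)}{U^n(Y^n|X^n)}\right]\le1.$$
The variable $\log(U^n/Q_n^n)$ has mean $nI(P_n,U)$ and variance $O(n)$. The inequalities of Markov and Chebyshev give \eqref{hyp} for $I(P,U)<R'<R$.
\end{IEEEproof}

Both $D(U\|W|P)$ and $I(P,U)$ are convex in $U$. If some $U\ll W$ has $I(P,U)<R$, Lemma~\ref{reduce} and Lagrange duality give
\begin{align}
\EPV(R)&\le\min_{U:\,I(P,U)\le R}D(U\|W|P)\nonumber\\
&=\max_{\rho\ge0}\min_U\left[D(U\|W|P)+\rho(I(P,U)-R)\right]\le\Esp(R).\label{dual}
\end{align}

\subsection{Single-Letter Evaluation of the Bound for Binary Inputs}

For $0<\theta<1$, put $\rho_\theta=(1-\theta)/\theta$ and $\bar\rho=\max\{1,\rho_\theta\}$. Define
$$E_{0,\theta}(\rho)\triangleq\begin{cases}\sup_{P,\pi}\Lambda(\rho,P,\pi)&\text{if }0\le\rho\le\rho_\theta,\\ E_0(\rho)&\text{if }\rho>\rho_\theta,\end{cases}
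\qquad R_\theta\triangleq\sup_{\rho>\bar\rho}\frac{E_0(\rho)-E_0(\bar\rho)}{\rho-\bar\rho}.$$
When $E_0$ is concave, $R_\theta$ is its right derivative at $\bar\rho$. It is then the critical rate for $\theta\ge1/2$, and is no larger for $\theta<1/2$.

\begin{theorem}\label{exponent}
For a nontrivial binary-input DMC, $0<\theta<1$ and $R_\theta<R<\log2$,
\begin{equation}\label{formula}
\EPV(R)=\sup_{0\le\rho\le\bar\rho}\left[E_{0,\theta}(\rho)-\rho R\right].
\end{equation}
If $\theta\ge1/2$, this value also equals $E_\theta^\ast(R)$.
\end{theorem}

\begin{IEEEproof}
Let $G\ge0$ be the right-hand side of \eqref{formula}. Lemma~\ref{lower} gives $G\le\EPV(R)$. For $\theta\ge1/2$, it gives $G\le E_\theta^\ast(R)\le\EPV(R)$. It remains to prove $\EPV(R)\le G$.

Take $\mu_n$ and $P$ from Lemma~\ref{reduce}. If $P$ is a point mass, then $I(P,W)=0<R$ and $\EPV(R)=0$. So assume that $P$ is positive.

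Write $q_c$ for $q_\pi$ when $\pi(1)/\pi(0)=e^c$. For $0\le\lambda\le\rho_\theta$, let $U_{\lambda,c}(y|x)$ be proportional to $W(y|x)q_c(x|y)^{-\lambda}$. This channel has the form \eqref{form} with $s=1-\lambda\theta\ge\theta$. Let $\Ex_x$ denote expectation under $U_{\lambda,c}(\cdot|x)$. Condition \eqref{balance} reads
\begin{equation}\label{bal2}
P(0)\,\Ex_0[q_c(1|Y)]=P(1)\,\Ex_1[q_c(0|Y)].
\end{equation}
By \eqref{deriv},
$$\partial_c\,\Ex_0[q_c(1|Y)]=\Ex_0[q_c(0|Y)q_c(1|Y)]+\lambda\operatorname{Var}_0[q_c(1|Y)]>0.$$
Symmetrically, the right-hand side of \eqref{bal2} has negative derivative. Both sides are positive. The left tends to zero as $c\to-\infty$, and the right as $c\to\infty$. Hence \eqref{bal2} has a unique solution $c(\lambda)$, which is continuous by the implicit function theorem.

Let $U_\lambda$ and $\pi_\lambda$ be the corresponding channel and prior, and put
$$J(\lambda)=H(P)+\Ex_{P,U_\lambda}\log q_{\pi_\lambda}(X|Y).$$
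From the definition of $U_\lambda$,
\begin{equation}\label{identity}
D(U_\lambda\|W|P)+\lambda J(\lambda)=\Lambda(\lambda,P,\pi_\lambda).
\end{equation}
Theorem~\ref{moment} and the law of large numbers show that $U_\lambda$ satisfies \eqref{hyp} whenever $J(\lambda)<R$.

\emph{Case 1: $J(\rho_\theta)<R$.} If $J(0)<R$, then $\EPV(R)=0$, because $U_0=W$. Otherwise, let $\lambda^\ast=\inf\{\lambda:J(\lambda)<R\}$. By continuity, $J(\lambda^\ast)=R$ and
$$\EPV(R)\le D(U_{\lambda^\ast}\|W|P)=\Lambda(\lambda^\ast,P,\pi_{\lambda^\ast})-\lambda^\ast R\le G.$$

\emph{Case 2: $J(\rho_\theta)\ge R$.} The channel $U^\ast=U_{\rho_\theta}$ has $s=\theta$, so its posterior under $P$ is $q_{c'}$ for some $c'$. Both $q_{c'}(1|\cdot)$ and $q_{c(\rho_\theta)}(1|\cdot)$ have mean $P(1)$ under $PU^\ast$. Strict monotonicity gives $c'=c(\rho_\theta)$. Thus $J(\rho_\theta)=I(P,U^\ast)$, and \eqref{identity} yields
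\begin{equation}\label{endpoint}
D(U^\ast\|W|P)+\rho_\theta I(P,U^\ast)\le E_{0,\theta}(\rho_\theta).
\end{equation}
This derivation of \eqref{endpoint} works for every positive $P$. By \eqref{E0}, it also shows that $E_0(\rho_\theta)\le E_{0,\theta}(\rho_\theta)$.

Again by \eqref{E0},
$$\min_{U\ll W}I(P,U)\le\limsup_{\rho\to\infty}E_0(\rho)/\rho\le R_\theta<R,$$
so \eqref{dual} applies. We bound its inner minimum for each $\rho$.
\begin{itemize}
\item For $\rho\le\rho_\theta$, take $U=U^\ast$. Since $I(P,U^\ast)\ge R$, \eqref{endpoint} bounds the value by $E_{0,\theta}(\rho_\theta)-\rho_\theta R\le G$.
\item For $\rho_\theta\le\rho\le\bar\rho$, the minimum is at most $E_0(\rho)-\rho R\le G$.
\item For $\rho>\bar\rho$, it is at most $E_0(\rho)-\rho R\le E_0(\bar\rho)-\bar\rho R\le G$, because $R>R_\theta$.
\end{itemize}
This completes the proof.
\end{IEEEproof}

\begin{obs}
For the BSC the value is explicit. Let $h_{\rm b}$ be the binary entropy function, and let $\log2-h_{\rm b}(p_\theta)<R<C_\theta$. Then
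$$\EPV(R)=d(\delta\|p),\qquad\delta=p+\frac{C_\theta-R}{\theta\log[(1-p)/p]}\in(p,p_\theta).$$
Indeed, for the uniform input on $\{0,1\}^n$, the event $j_\mu\le nR$ means at least $n\delta$ crossovers, which gives the lower bound. For the upper bound, apply Lemma~\ref{reduce} and Theorem~\ref{moment}, the latter with uniform $P$ and $\pi$, to BSCs $U$ whose crossover probabilities decrease to $\delta$.
\end{obs}

\subsection{The Smallest Admissible Tilting Parameter}

We return to arbitrary finite alphabets and assume that all transition probabilities are positive. Then $E_0$ is bounded, so $E_0(\rho)-\rho R$ has a largest maximizer $\rho(R)$. The left derivative of $\Esp$ at $R$ is $-\rho(R)$, and $\rho(R)\le1$ above the critical rate.

\begin{theorem}\label{threshold}
Let $W$ be a DMC with positive transition probabilities. Let $0<R<C$ satisfy $\rho(R)\le1$. Then
$$\EPV(R)=E_\theta^\ast(R)=E^\ast(R)\quad\text{if }\ \theta\ge\frac1{1+\rho(R)},$$
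whereas
$$E_\theta^\ast(R)\le\EPV(R)<E^\ast(R)\quad\text{if }\ 0<\theta<\frac1{1+\rho(R)}.$$
\end{theorem}

\begin{IEEEproof}
Here $E^\ast(R)=\Esp(R)>0$. A channel $U$ with identical rows has $I(P,U)=0$, so \eqref{dual} applies. Together with parts 1 and 3 of Lemma~\ref{lower}, it proves the first statement.

Now let $\theta<1/(1+\rho(R))$, and take $\mu_n$ and $P$ from Lemma~\ref{reduce}. If the last inequality in \eqref{dual} is strict, we are done. Otherwise, let $U$ be the constrained minimizer in \eqref{dual}, and let $\rho$ be a Lagrange multiplier. By \eqref{E0}, $\rho$ maximizes $E_0(\rho)-\rho R$. Therefore
$$0<\rho\le\rho(R),\qquad I(P,U)=R,\qquad D(U\|W|P)=\Esp(R).$$

Put $Q=PU$. We have $I(P,U')\le D(U'\|Q|P)$ for all $U'$, with equality at $U'=U$. So $U$ also minimizes $D(U'\|W|P)+\rho D(U'\|Q|P)$. On the support of $P$, it follows that
$$U(y|x)\propto W(y|x)^sQ(y)^{1-s},\qquad s=\frac1{1+\rho}>\theta.$$
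Define the remaining rows of $U$ by the same formula. Lemma~\ref{gap} in Appendix~B, applied on the support of $Q$, gives $\eta>0$ such that $\Ex_{\mu_n,U}[j_{\mu_n}]\le n(R-3\eta)$ for large $n$.

Since $W$ is positive, there is a constant $K$ such that $j_{\mu_n}\ge-Kn$ and changing one output symbol changes $j_{\mu_n}$ by at most $K$. Choose $0<t<1$ with $Kt\le\eta$, and let $U_t=(1-t)U+tW$. The outputs of $U$ and $U_t$ can be coupled to differ in at most $tn$ positions on average. Hence
$$\Ex_{\mu_n,U_t}[j_{\mu_n}]\le n(R-2\eta).$$
Markov's inequality for $j_{\mu_n}+Kn$ shows that $U_t$ satisfies \eqref{hyp} with $R'=R-\eta$. By convexity,
$$\EPV(R)\le D(U_t\|W|P)\le(1-t)\Esp(R)<E^\ast(R).$$
\end{IEEEproof}

\begin{obs}
On every positive DMC with $C>0$, the range $\theta\ge1$ of \cite{CA11} is the largest one valid at all rates. To see this, take $U=(1-t)W+t\,PW$ in \eqref{E0}. The divergence is $O(t^2)$ and the mutual information is at most $(1-t)C$, so $E_0(\rho)<\rho C$ for every $\rho>0$. Hence $\rho(R)\to0$ as $R\uparrow C$, and the threshold tends to one.
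\end{obs}

\begin{obs}
Positivity cannot simply be dropped. On the erasure channel and the Z-channel, all words of a constant-composition code that are compatible with the output have the same likelihood. The $\theta$-decoder is then optimal. Restricting a code to its most frequent type changes its size and error probability by at most polynomial factors in the unfavorable direction. So $E_\theta^\ast=E^\ast$ on these channels, and \eqref{bound} holds for every $\theta>0$ by Lemma~\ref{lower}.
\end{obs}

\begin{obs}
For $\theta=1$, the connection with $\Esp$ is attributed to Polyanskiy in \cite{CCAH22}. It conflicts with \cite[Fig.~4]{CA11}, where a lower bound $F(R,1)$ to $E_{\text{PV}}^{(1)}(R)$ is plotted above $\Esp(R)$ for a BSC. The plot does not agree with the definition of $F(R,1)$, which is a supremum over input laws and $\lambda>0$ of $-\lambda R-\log\Ex[e^{-\lambda i}]$, with $i$ the information density. Since $\Ex[e^{-i}]=1$, Jensen's inequality bounds this expression by $0$ for $\lambda\ge1$ and by $\log2$ for $\lambda<1$. The plotted values exceed $2$ at low rates.
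\end{obs}

\section{Conclusion}\label{sec-con}

For positive DMCs between the critical rate and capacity, the generalized Poor-Verd\'{u} bound extends down to Gallager's parameter $1/(1+\rho(R))$ and no further. For binary-input DMCs and $0<\theta<1$, we found the capacity of the $\theta$-decoder and evaluated the bound for $R>R_\theta$.

Two questions remain open. One is the value of $\EPV(R)$ for $R\le R_\theta$. The other is a formula for $C_\theta$ with three or more inputs, where Proposition~\ref{ternary} shows that dependence between input symbols can increase the rate.

\section*{Appendix~A}

The following lemma is a finite form of the description of extreme points under majorization by Kleiner, Moldovanu and Strack \cite{KMS21}. We include a proof.

\begin{lemma}\label{ironing}
Let $Q$ be a positive distribution on $\{1,\ldots,m\}$. Let $u$ and $v$ be non-increasing real sequences with
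$$\sum_{y\le k}Q(y)v(y)\le\sum_{y\le k}Q(y)u(y)$$
for all $k$, and equality at $k=m$. Then $v$ is a convex combination of sequences obtained by partitioning $\{1,\ldots,m\}$ into intervals and replacing $u$ by its $Q$-average on each interval.
\end{lemma}

\begin{IEEEproof}
Put $t_k=\sum_{y\le k}Q(y)$ for $0\le k\le m$. For a sequence $f$, let $L_f$ interpolate linearly between the values $L_f(t_k)=\sum_{y\le k}Q(y)f(y)$. Then $f$ is non-increasing exactly when $L_f$ is concave. The set
$${\cal K}=\{f:\ L_f\text{ is concave},\ L_f\le L_u,\ L_f(1)=L_u(1)\}$$
is a compact polytope containing $v$. It suffices to show that its extreme points have the stated form.

Let $f$ be extreme, and suppose that $L_f$ has a corner at $t$ with $h\triangleq L_u(t)-L_f(t)>0$. Let $t^-<t<t^+$ be the adjacent corners or endpoints. Let $\phi$ be the tent function supported on $[t^-,t^+]$ with peak $\phi(t)=1$.

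On each of $[t^-,t]$ and $[t,t^+]$, the function $L_u-L_f$ is concave and nonnegative, so it is at least $h\phi$. The slope of $\phi$ changes only at corners of $L_f$ or at endpoints. Thus both $L_f+\varepsilon\phi$ and $L_f-\varepsilon\phi$ represent members of ${\cal K}$ for small $\varepsilon>0$, a contradiction.

Every corner of $L_f$ therefore lies on $L_u$. Between consecutive corners or endpoints, $f$ is the $Q$-average of $u$.
\end{IEEEproof}

\section*{Appendix~B}

We use Marton's transportation inequality \cite{Mar86} in the following form. If changing one coordinate changes $g$ by at most $K$, then for every law $\nu$,
\begin{equation}\label{marton}
|\Ex_\nu g-\Ex_{Q^n}g|\le K\sqrt{nD(\nu\|Q^n)/2}.
\end{equation}

\begin{lemma}\label{gap}
Let $W$ be positive. Let $U$ be a channel from $\xc$ to a subset of $\yc$ on which it has the form \eqref{form}, with $s>\theta>0$. Let $\mu_n$ be constant-composition laws with types $P_n\to P$, and assume $I\triangleq I(P,U)>0$. Then
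$$\limsup_n\frac1n\Ex_{\mu_n,U}[j_{\mu_n}]<I.$$
\end{lemma}

\begin{IEEEproof}
Put $\tau=\theta/s<1$, $Q=PU$ and $i(x;y)=\log[U(y|x)/Q(y)]$. Let $i_n$ be the sum of $i$ over the $n$ coordinates. By constant composition,
$$j_{\mu_n}(x^n;y^n)=\tau i_n(x^n;y^n)-g(y^n),\qquad g(y^n)\triangleq\log\sum_{\hat x^n}\mu_n(\hat x^n)e^{\tau i_n(\hat x^n;y^n)}.$$
Changing one coordinate changes $g$ by at most $K=2\max|i|$. For any channel $V$ with the same outputs as $U$, Jensen's inequality under the posterior of $X^n$ gives
\begin{equation}\label{gibbs}
\Ex_{\mu_n,V}[g]\ge\tau\,\Ex_{\mu_n,V}[i_n]-I(\mu_n,V^n).
\end{equation}

Let $d_n=\frac1nD(\mu_nU^n\|Q^n)$. Taking $V=U$ in \eqref{gibbs} gives our first estimate,
\begin{equation}\label{first}
\frac1n\Ex_{\mu_n,U}[j_{\mu_n}]\le\frac1nI(\mu_n,U^n)=I-d_n+o(1).
\end{equation}

For the second, take $V=(1-\varepsilon)U+\varepsilon Q$. Since $\sum_yQ(y)i(x;y)\le0$, we have $\Ex_{P,V}[i]\le(1-\varepsilon)I$. The $\chi^2$ bound gives $D(V\|U|P)\le B\varepsilon^2$ for a constant $B$. Also,
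$$I(\mu_n,V^n)\le nD(V\|Q|P_n)=n\,\Ex_{P_n,V}[i]+nD(V\|U|P_n).$$
Substituting in \eqref{gibbs},
$$-\frac1n\Ex_{\mu_n,V}[g]\le(1-\tau)(1-\varepsilon)I+B\varepsilon^2+o(1).$$

The channel $V$ is $U$ followed by a kernel that preserves $Q$. By data processing, $D(\mu_nV^n\|Q^n)\le nd_n$. Two applications of \eqref{marton} give
$$\left|\Ex_{\mu_n,U}[g]-\Ex_{\mu_n,V}[g]\right|\le nK\sqrt{2d_n}.$$
Fix $\varepsilon$ so small that $\kappa\triangleq(1-\tau)\varepsilon I-B\varepsilon^2>0$. Then
\begin{equation}\label{second}
\frac1n\Ex_{\mu_n,U}[j_{\mu_n}]\le I-\kappa+K\sqrt{2d_n}+o(1).
\end{equation}

Use \eqref{first} when $d_n\ge\kappa^2/(8K^2)$, and \eqref{second} otherwise. The limit superior is at most $I-\min\{\kappa/2,\kappa^2/(8K^2)\}$.
\end{IEEEproof}

\end{document}
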